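# Asymptotic Normality of Complex S-Estimators Without a Monotone Density Generator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The limit theory of real and complex $S$-estimators at elliptical distributions assumes a non-increasing density generator. This paper shows when that assumption can be removed. If the bounded loss is sufficiently regular and strictly subharmonic, the joint estimate of location and scatter is asymptotically normal at every elliptical distribution with no mass at its center. No density or moments are needed. Such losses exist in complex dimension $p\ge2$ and real dimension $p\ge3$. They permit the maximal breakdown point but have no finite rejection point. For regular losses that do have one, monotonicity is replaced by a lower bound on a single expectation. The bound has order $1/p$ in general and $1/p^2$ for the bisquare, and both orders are sharp. The limit laws of location and shape also hold for dependent radii, provided that their empirical distribution converges and the directions are i.i.d. and independent of them.

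**INDEX TERMS** Asymptotic normality, complex elliptically symmetric distribution, Fisher consistency, $S$-estimator, subharmonic function.

## I. INTRODUCTION

Sensor array methods depend on estimates of location and scatter, and complex elliptically symmetric (CES) distributions are a standard model for the data [2]. The radial distribution in this model is seldom known, so the theory of an estimator should assume as little about it as possible.

Fishbone and Mili [1, Th. 5] proved that complex $S$-estimators are asymptotically normal for i.i.d. CES data with a non-increasing density generator. This hypothesis comes from the uniqueness theorem of Davies [3], on which the real-valued elliptical theory [4], [5] also rests. Tatsuoka and Tyler [6] extended uniqueness to certain nonelliptical densities, which are still symmetric and unimodal, and their result is used in recent work on $MM$-estimators [8]. Lopuhaä, Gares, and Ruiz-Gazen [7] treat general distributions. However, they assume that the population solution is unique, and they verify this for non-increasing generators [7, Th. 3].

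These results leave out Kotz-type generators $t^{j}e^{-t}$ with $j>0$, as well as power-normalized data lying on the surface of an ellipsoid. The difficulty is global, because a displaced or deformed ellipsoid may fit such data better than the true one. For univariate location $M$-estimators, this failure was studied in [10], [11].

This paper obtains the conclusion of [1, Th. 5] without any condition on the shape of the generator. Let $w=\rho'$ be the weight function of a loss $\rho$ that is regular in the sense of Section IV, and let $d>0$ be the squared Mahalanobis distance. For complex data with $p\ge2$, the results are as follows.

1. If $(t^pw(t))'>0$, asymptotic normality holds for every distribution of $d$. The estimating equations also have exactly one solution for all large $n$, almost surely. An example is $\rho(t)=t/(1+t)$.
2. For every loss admitted in [1, Th. 5], it suffices that $\mathrm E[dw(d)]>C_\rho/(p-1)$, where $C_\rho$ is explicit. For the bisquare, $\mathrm E[dw(d)]>32/((p-1)(p+5))$ suffices.
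3. The true parameter solves the population problem for all radial distributions and all constraint levels if and only if $t^pw(t)$ is nondecreasing. For each loss admitted in [1, Th. 5], that theorem becomes false if the conditions on the generator are simply deleted.

To our knowledge, these results are new for real data as well. The geometric arguments adapt Newton's theorem on ellipsoidal shells [13] and use Anderson's inequality [12]. The compactness and linearization steps follow the pattern of [3], [4], [15].

Sections II–IV describe the model, the estimators, and the losses. Section V contains the main theorem, and Section VI gives the converse results. Two technical proofs are in the Appendix.

As in [1], $\kappa=1$ denotes real data and $\kappa=2$ complex data. We write $m=\kappa p$ and $\nu=m/2$, and we assume $m\ge2$. Thus $\nu=p$ for complex data. When $\nu>1$, we put $k=\nu-1$ and $\gamma=2/k$. The sample space is identified with $\mathbb R^m$ through $\langle x,y\rangle=\mathrm{Re}(x^{\mathsf H}y)$. The determinant of $V$ is $|V|$, the commutation matrix is $K$, and $Qf=\int f\,\mathrm dQ$.

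## II. ELLIPTICALLY SYMMETRIC DISTRIBUTIONS

An elliptical vector with no mass at its center can be written as

$$x=\mu+\sqrt d\,\Sigma^{1/2}u. \tag{1}$$

Here $\Sigma$ is Hermitian positive definite, $u$ is uniform on the unit sphere, and $d$ is independent of $u$ with a law $F$ on $(0,\infty)$ [2], [14]. Complex data are therefore circular about $\mu$. We write $P$ for the law of $x$ and put

$$d(x,\xi,V)=(x-\xi)^{\mathsf H}V^{-1}(x-\xi).$$

If $F$ has a density proportional to $t^{\nu-1}\varphi(t)$, then $\varphi$ is the density generator. We do not assume that it exists.

## III. COMPLEX-VALUED S-ESTIMATORS

*Definition 1 (S-estimators):* Let $\rho$ be continuous and nondecreasing, with $\rho(0)=0$ and $\rho(\infty)=1$, and let $0<b_n<1$. An $S$-estimate $(\widehat\mu_n,\widehat\Sigma_n)$ is any measurable choice of a pair $(\xi,V)$, with $V$ positive definite, that minimizes $|V|$ subject to

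$$\frac1n\sum_{i=1}^n\rho\big(d(x_i,\xi,V)\big)\le b_n. \tag{2}$$

The constant $\sigma$ of [1] is absorbed into $\rho$. Unlike [1], we do not require a *finite rejection point*, that is, a point $c$ with $\rho(c)=1$.

Suppose that $w=\rho'$ is continuous. A minimizer attains equality in (2). It also minimizes the left side of (2) among pairs with the same determinant, since otherwise $V$ could be shrunk. With $y_i=V^{-1/2}(x_i-\xi)$, it therefore solves

$$
\begin{gathered}
\sum_i w(\|y_i\|^2)\,y_i=0,\qquad
\sum_i w(\|y_i\|^2)\Big(y_iy_i^{\mathsf H}-\frac{\|y_i\|^2}{p}I\Big)=0,\\
\frac1n\sum_i\rho(\|y_i\|^2)=b_n.
\end{gathered}\tag{3}
$$

## IV. ESTIMATOR ρ FUNCTIONS

We call $\rho$ *regular* if $w$ is continuous on $[0,\infty)$ and continuously differentiable outside a finite set $N$, and if $(1+t)w(t)$ and $(1+t)^2|w'(t)|$ are bounded.

Every loss admitted in [1, Th. 5] is regular. So are the bisquare, $\rho(t)=1-(1-t)_+^3$, and the Rocke loss, whose weight is proportional to $(\eta^2-(t-1)^2)_+$ with $0<\eta\le1$.

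Define
$$\psi(t)=tw(t),\qquad W(t)=t^\nu w(t).$$
The Laplacian of $x\mapsto\rho(\|x\|^2)$ is $4t^{1-\nu}W'(t)$ at $t=\|x\|^2$. Accordingly, $\rho$ is called *subharmonic* if $W$ is nondecreasing, and *strictly subharmonic* if $W'>0$ on $(0,\infty)\setminus N$.

A subharmonic loss has $w(t)\ge Ct^{-\nu}$ for large $t$ and some $C>0$. It thus has no finite rejection point, and its boundedness forces $\nu>1$. Conversely, for $\nu>1$ the losses

$$\rho(t)=1-(1+t)^{-\alpha},\qquad 0<\alpha\le\nu-1, \tag{4}$$

are regular and strictly subharmonic, because $W'/W=\nu/t-(\alpha+1)/(1+t)>0$.

## V. PROPERTIES OF COMPLEX-VALUED S-ESTIMATORS

The sampling assumption is the following.

**(B0)** The observations are $x_i=\mu+\sqrt{d_i}\,\Sigma^{1/2}u_i$. The $u_i$ are i.i.d. uniform and independent of the positive sequence $(d_i)$. The empirical distribution of the $d_i$ converges weakly, almost surely, to a fixed law $F$ on $(0,\infty)$. The loss is regular, $F(N)=0$, and $b_n\to b=\mathrm E[\rho(d)]\in(0,1)$.

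This includes i.i.d. sampling from (1). The equation $b=\mathrm E[\rho(d)]$ only fixes the scale of $\Sigma$. For any $b\in(0,1)$, it can be met by replacing $(d,\Sigma)$ with $(d/\sigma,\sigma\Sigma)$ for a suitable $\sigma>0$.

With $d\sim F$, put

$$
\begin{aligned}
\omega_1&=p^{-1}\mathrm E[dw^2(d)], & \omega_2&=\mathrm E[w(d)+\nu^{-1}dw'(d)],\\
\lambda_1&=2\,\mathrm E[(\nu+1)dw(d)+d^2w'(d)], & \lambda_2&=\mathrm E[dw(d)].
\end{aligned}
$$

Any **one** of the following four conditions will suffice.

**(C0)** The loss has a finite rejection point, $\varphi$ exists and is non-increasing, $\varphi$ and $-\rho$ have a common point of decrease in $(0,\infty)$, and $\omega_2,\lambda_1>0$.

**(C1)** The loss is subharmonic and $\omega_2>0$.

**(C2)** The loss has a finite rejection point $c$, $\nu>1$, and
$$\lambda_2>\frac{4000\,M}{\nu-1},\qquad M=c\,\sup_{t\notin N}\,(-\psi'(t)).$$

**(C3)** The loss is the bisquare, $\nu>1$, and
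$$\lambda_2>\frac{32}{(\nu-1)(\nu+5)}\,\Pr\Big(d>\frac{\nu-1}{\nu+5}\Big).$$

Condition (C0) is the setting of [1, Th. 5], and the other three are new. Since $\nu\omega_2=\mathrm E[d^{1-\nu}W'(d)]$, a strictly subharmonic loss satisfies (C1) for every $F$ allowed by (B0).

*Remark 1:* The constant in (C2) is not optimized, and that condition is useful only in very high dimension. Condition (C3) applies to ordinary array sizes. For complex data with $p=10$ and $b=1/2$, Markov's inequality gives $\Pr(d>0.6)\le0.5/\rho(0.6)$, so $\lambda_2\ge0.13$ is enough. The bisquare satisfies $\psi\ge\rho(1-\rho)$. Hence every $F$ with $\mathrm{Var}[\rho(d)]\le0.12$ is covered.

By affine equivariance, all proofs take $\mu=0$ and $\Sigma=I$.

### A. BASIC PROPERTIES

Fix $(\xi,V)\ne(0,I)$ with $|V|=1$. Put $A=V^{-1/2}$ and $z=A\xi$, and regard $A$ as a real symmetric $m\times m$ matrix of determinant one. Given $d=t$, we have $d(x,\xi,V)=tq_t$, where

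$$q_t=\|Au-z/\sqrt t\|^2,\qquad e_t:=\mathrm E[q_t]-1=\frac{\mathrm{Tr}(A^2)}m-1+\frac{\|z\|^2}t.$$

The arithmetic–geometric mean inequality gives $e_t>0$. In particular, $q_t$ is not almost surely equal to one. For $\nu>1$, define
$$s_t=q_t^{-k/2},\qquad H(t)=1-\mathrm E[s_t].$$

*Lemma 1 (Ellipsoidal shells):* Let $\nu>1$.

(a) $\mathrm E[q_t^{-k}]\le1$.

(b) $H$ is positive and non-increasing, and $\mathrm E[(1-s_t)^2]\le2H(t)$.

(c) If $k\ge2$, then $\min(1,ke_t)/416\le H(t)\le\min(1,ke_t)$.

*Proof:* Any $m-2$ orthonormal coordinates of $u$ are uniform on the unit ball of $\mathbb R^{m-2}$ [14]. Let $\Pi$ be a uniformly random $(m-2)\times m$ matrix with orthonormal rows, independent of $u$. For $0<r<m-2$, rotation invariance gives
$$\mathrm E\|\Pi y\|^{-r}=C_r\|y\|^{-r},\qquad 0<C_r<\infty.$$

Given $\Pi$, write $\Pi A=L\Pi'$, where $L$ is invertible and $\Pi'$ has orthonormal rows. This shows that $\Pi Au$ is uniform on a centered solid ellipsoid.

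Anderson's inequality [12] states that if $X$ has a symmetric density with convex superlevel sets, and $C$ is symmetric and convex, then $\Pr(X-\tau v\in C)$ is non-increasing in $\tau\ge0$. The function $\|\cdot\|^{-r}$ is a mixture of indicators of centered balls. Applying the inequality and averaging over $\Pi$, we find that $\mathrm E\|Au-\tau z\|^{-r}$ is non-increasing in $\tau\ge0$.

The quantity $\mathrm E\|Au\|^{-m}$ is the volume of $\{x:\|Ax\|\le1\}$ relative to the unit ball, so it equals one. By Jensen's inequality,
$$\mathrm E\|Au-\tau z\|^{-r}\le\mathrm E\|Au\|^{-r}\le1.$$
Letting $r\uparrow m-2=2k$ and using Fatou's lemma proves (a).

Taking $r=k$ shows that $H$ is non-increasing. By (a), $0<\mathrm E[(1-s_t)^2]\le2-2\mathrm E[s_t]$, which completes (b). Part (c) is proved in Appendix A. ∎

Part (a) is a form of the classical fact that the Newtonian potential of an ellipsoidal shell is largest inside the shell.

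*Lemma 2 (Quadratic minorant):* Assume (B0) and either (C2) or (C3). There is a function $\beta$, with $0\le\beta(t)\le C\min(t,1)$, such that

$$\rho(ts^{-\gamma})-\rho(t)\ge\gamma\psi(t)(1-s)-\frac\gamma2\beta(t)(1-s)^2 \tag{5}$$

for all $s,t>0$. Moreover, $g=\psi-\beta$ satisfies $\mathrm E[g(d)G(d)]>0$ for each of $G(t)=1$, $G(t)=1/t$, and $G(t)=H(t)$.

*Proof:* See Appendix B. ∎

*Theorem 1 (Uniqueness):* Assume (B0) and one of (C0)–(C3). Then $\omega_2,\lambda_1,\lambda_2>0$, and

$$\mathrm E[\rho(d(x,\xi,V))]>b \tag{6}$$

for every $(\xi,V)\neq(\mu,\Sigma)$ with $|V|\le|\Sigma|$.

*Proof:* We first check the constants. Under (C1), $W'(d)\ge0$, with strict inequality on an event of positive probability. Hence $\lambda_1=2\mathrm E[d^{2-\nu}W'(d)+\psi(d)]>0$.

Under (C2) or (C3), compare second derivatives in (5) at $s=1$, for $t\notin N$. This gives $\psi+\gamma t\psi'\ge-\beta$, or equivalently
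$$g(t)\le\gamma t\,(\nu w(t)+tw'(t)).$$
Lemma 2 then yields $\gamma\nu\omega_2\ge\mathrm E[g(d)/d]>0$ and $\gamma\lambda_1/2\ge\mathrm E[g(d)]>0$.

In every case $\lambda_2>0$. Otherwise $w(d)=0$ almost surely, and since $w\ge0$, also $w'(d)=0$. This contradicts $\omega_2>0$.

Under (C0), statement (6) for real data is the theorem of Davies [3, Th. 1]. It covers complex data because complex ellipsoids are particular ellipsoids of $\mathbb R^m$.

For the remaining conditions, suppose first that $|V|=1$. Under (C1), for every $q>0$,

$$\rho(tq)-\rho(t)=\int_t^{tq}W(\tau)\tau^{-\nu}\,\mathrm d\tau\ge\frac{\psi(t)}k\,(1-q^{-k}). \tag{7}$$

The inequality is strict if $W'(t)>0$ and $q\ne1$. Put $q=q_t$, apply Lemma 1(a), and integrate over $F$. This proves (6).

Under (C2) or (C3), put $s=s_t$ in (5). Lemma 1(b) gives
$$\mathrm E[\rho(tq_t)]-\rho(t)\ge\gamma g(t)H(t).$$
The integral of the right side over $F$ is positive by Lemma 2.

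Finally, let $V=\sigma V_1$ with $|V_1|=1$ and $\sigma<1$. Replacing $V$ by $V_1$ cannot increase the expected loss, so only $(\xi,V_1)=(0,I)$ remains. In that case $\mathrm E[\rho(d/\sigma)]>b$, because this non-increasing function of $\sigma$ has derivative $-\lambda_2<0$ at one. ∎

A *$\delta$-slab* is a set $\{x:|v^{\mathsf H}x-a|\le\delta\}$ with $\|v\|=1$.

*Lemma 3 (Compactness):* Let $0<b<1$ and $\epsilon,r,\delta>0$. Suppose that a probability measure $Q$ gives mass at least $\max(b,1-b)+\epsilon$ to $\{\|x\|\le r\}$, and mass at most $1-b-\epsilon$ to every $\delta$-slab.

Then $V^{-1/2}$ and $V^{-1/2}\xi$ are bounded over all pairs with $Q\rho(d(\cdot,\xi,V))\le b$. The minimum of $|V|$ over these pairs is attained, and $\xi$ and $V$ are bounded over the minimizers. All bounds depend only on $\rho,p,\epsilon,r,\delta$.

*Proof:* Choose $t_0$ with $\rho(t_0)>1/(1+\epsilon)$. For a feasible pair, Markov's inequality shows that the ellipsoid $\{d(x,\xi,V)\le t_0\}$ has mass greater than $1-b-\epsilon$. It therefore lies in no $\delta$-slab, so $\|V^{-1/2}\|\le\sqrt{t_0}/\delta$. It also meets the ball, so $\|V^{-1/2}\xi\|\le\sqrt{t_0}(1+r/\delta)$.

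The pair $(0,\sigma I)$ is feasible once $\rho(r^2/\sigma)\le\epsilon$. By the preceding bounds, the feasible pairs with $|V|\le\sigma^p$ form a nonempty compact set. ∎

*Theorem 2 (Existence and consistency):* Assume (B0) and one of (C0)–(C3). Almost surely, $S$-estimates exist for all large $n$ and converge to $(\mu,\Sigma)$.

*Proof:* Condition on $(d_i)$ and apply the strong law for bounded independent variables to a countable convergence-determining class. This shows that the empirical law $P_n$ of the observations converges weakly to $P$, almost surely. Consequently,

$$P_nf(\cdot,\theta_n)\to Pf(\cdot,\theta) \tag{8}$$

whenever $f$ is bounded and jointly continuous and $\theta_n\to\theta$.

Lemma 3 applies to $(P_n,b_n)$ for all large $n$, with fixed $\epsilon,r,\delta$. The ball condition follows from tightness. If the slab condition failed, a subsequence of slabs with vanishing widths would converge to a hyperplane of positive $P$-mass, and (1) has no such hyperplane. Thus, under (B0) alone, the estimates eventually exist and stay in a compact set.

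Since $\lambda_2>0$, each pair $(0,\sigma I)$ with $\sigma>1$ is eventually feasible. Every limit point of the estimates therefore has $|V|\le1$. By (8), its expected loss is at most $b$. Theorem 1 identifies it as $(0,I)$. ∎

The usual breakdown bound [3], [15] does not need a finite rejection point.

*Theorem 3 (Breakdown point):* Suppose that $n>p$ and that no affine hyperplane contains more than $p$ observations. For any loss in Definition 1 and $b_n=(n-p)/(2n)$, the replacement breakdown point is at least $\lfloor(n-p+1)/2\rfloor/n$.

*Proof:* Choose a ball containing the sample. Choose $\delta$ so that no $\delta$-slab contains $p+1$ sample points. After $j<(n-p)/2$ replacements, the ball has mass at least $1-j/n>1-b_n$. Every $\delta$-slab has mass at most $(p+j)/n<1-b_n$. Lemma 3 then bounds $\widehat\mu_n$, $\widehat\Sigma_n$, and $\widehat\Sigma_n^{-1}$, uniformly over the replacements. ∎

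This is the maximal value for affine equivariant estimators of scatter [3, Th. 6], [1, Remark 2].

### B. ASYMPTOTIC NORMALITY

Let $J=I+K$ for real data and $J=I$ for complex data. Put

$$\zeta_1=\frac{4\nu(\nu+1)\,\mathrm E[\psi^2(d)]}{\lambda_1^2},\qquad \zeta_2=\frac{\mathrm E[(\rho(d)-b)^2]}{\lambda_2^2}-\frac{\zeta_1}\nu.$$

*Theorem 4 (Asymptotic normality):* Assume (B0) and one of (C0)–(C3).

(a) If the $d_i$ are i.i.d. and $b_n=b+o(n^{-1/2})$, then
$$\sqrt n\,\big(\widehat\mu_n-\mu,\ \mathrm{vec}(\widehat\Sigma_n-\Sigma)\big)\xrightarrow{d}(Z_1,Z_2).$$
The vectors $Z_1$ and $Z_2$ are independent, centered, and Gaussian, with covariances
$$\Gamma_\mu=\frac{\omega_1}{\omega_2^2}\Sigma,\qquad \Gamma_\Sigma=\zeta_1J(\Sigma^\top\otimes\Sigma)+\zeta_2\,\mathrm{vec}(\Sigma)\mathrm{vec}(\Sigma)^{\mathsf H}.$$
For complex data, their pseudo-covariances are $0$ and $\Gamma_\Sigma K$.

(b) For general $(d_i)$, let $\sigma_n$ be the smallest solution of $n^{-1}\sum_i\rho(d_i/\sigma_n)=b_n$. Then $\sigma_n\to1$ almost surely. The convergence in (a) holds with $\widehat\Sigma_n-\sigma_n\Sigma$ in place of $\widehat\Sigma_n-\Sigma$, and with $-\zeta_1/\nu$ in place of $\zeta_2$. In particular, $\widehat\mu_n$ and the shape estimate $\widehat\Sigma_n/|\widehat\Sigma_n|^{1/p}$ have the same joint limit law as under i.i.d. sampling.

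*Corollary 1:* Let $p\ge2$ for complex data or $p\ge3$ for real data. Use a loss (4) with $b_n=(n-p)/(2n)$. This estimator has the breakdown bound of Theorem 3. It satisfies Theorem 4(a) under i.i.d. sampling from every distribution (1), with $\Sigma$ scaled so that $\mathrm E[\rho(d)]=1/2$.

### C. PROOF OF THEOREM 4

#### 1) DEFINITIONS

For $\theta=(\xi,V)$ and $y=V^{-1/2}(x-\xi)$, let $\Psi(x,\theta)=(\Psi_1,\Psi_2)$, where

$$\Psi_1=w(\|y\|^2)y,\qquad \Psi_2=w(\|y\|^2)\Big(yy^{\mathsf H}-\frac{\|y\|^2}pI\Big)+\big(\rho(\|y\|^2)-b\big)I.$$

Equations (3) are equivalent to $P_n\Psi(\cdot,\theta)=(0,(b_n-b)I)$.

By regularity, $\Psi$ is bounded, and its local Lipschitz constant in $y$ is $O(1/(1+\|y\|))$. Near $\theta_0=(0,I)$, the derivative of $y$ in $\theta$ is $O(1+\|y\|)$. Hence $\Psi$ is Lipschitz in $\theta$ near $\theta_0$, uniformly in $x$.

#### 2) LINEARIZATION

Perturb $\theta_0$ by $(h,\Delta)$, where $\Delta=\Delta_0+\tau I$ and $\mathrm{Tr}(\Delta_0)=0$. To first order, $y$ changes by $-h-\Delta x/2$. Odd moments of $u$ vanish, and

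$$\mathrm E[\langle h,u\rangle u]=\frac hm,\qquad \mathrm E\Big[(u^{\mathsf H}\Delta u)\Big(uu^{\mathsf H}-\frac Ip\Big)\Big]=\frac{\Delta_0}{p(\nu+1)}.$$

By dominated convergence, the derivative of $P\Psi$ at $\theta_0$ is

$$D(h,\Delta)=-\Big(\omega_2h,\ \frac{\lambda_1}{2p(\nu+1)}\Delta_0+\lambda_2\tau I\Big). \tag{9}$$

It is invertible by Theorem 1.

Almost surely, for all sequences $\theta_n,\theta_n'\to\theta_0$,

$$P_n\Psi(\cdot,\theta_n)-P_n\Psi(\cdot,\theta_n')=D(\theta_n-\theta_n')+o(\|\theta_n-\theta_n'\|). \tag{10}$$

To see this, choose a compact subset of $\{x:\|x\|^2\notin N\cup\{0\}\}$ whose interior has $P$-mass above $1-\epsilon$. Its $P_n$-mass eventually exceeds $1-\epsilon$. On this set, the Jacobian of $\Psi$ is uniformly continuous for $\theta$ near $\theta_0$. Off the set, the Lipschitz bound limits the error to $O(\epsilon)\|\theta_n-\theta_n'\|$. The Jacobian at $\theta_0$ is bounded and $P$-almost everywhere continuous, so its $P_n$-average tends to $D$. Letting $\epsilon\downarrow0$ proves (10).

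#### 3) ASYMPTOTIC DISTRIBUTION

In case (a), $P\Psi(\cdot,\theta_0)=0$. Apply (10) to the estimate and $\theta_0$, using Theorem 2. Up to $o_P(1)$ terms, this gives

$$
\begin{aligned}
\sqrt n\,\widehat\mu_n&=\frac1{\sqrt n}\sum_i\frac{\sqrt{d_i}\,w(d_i)}{\omega_2}\,u_i,\\
\sqrt n\,(\widehat\Sigma_n-I)&=\frac1{\sqrt n}\sum_i\Big[\frac{2p(\nu+1)}{\lambda_1}\psi(d_i)\Big(u_iu_i^{\mathsf H}-\frac Ip\Big)+\frac{\rho(d_i)-b}{\lambda_2}I\Big].
\end{aligned}\tag{11}
$$

The summands are bounded and centered, so the central limit theorem applies. The first summand is odd in $u_i$ and the second is even, so the two Gaussian limits are independent. The two terms in brackets are uncorrelated, and

$$\mathrm{Cov}\big(\mathrm{vec}(uu^{\mathsf H})\big)=\frac{\nu J-\mathrm{vec}(I)\mathrm{vec}(I)^\top}{p^2(\nu+1)}.$$

Equivariance now gives $\Gamma_\mu$ and $\Gamma_\Sigma$. For complex data, the pseudo-covariances follow from $\mathrm E[uu^\top]=0$ and from $\mathrm{vec}(B)^*=K\mathrm{vec}(B)$ for Hermitian $B$.

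In case (b), $\sigma_n\to1$ follows from (8) and $\lambda_2>0$. Apply (10) to the estimate and $(0,\sigma_nI)$. This gives (11) centered at $\sigma_nI$, with $d_i/\sigma_n$ in place of $d_i$ and without the term involving $\rho$.

Given $(d_i)$, the remaining summands are independent, centered, and uniformly bounded. Their average covariances converge by (B0). The Lindeberg theorem gives the stated limit conditionally, and hence unconditionally.

Finally, the map $V\mapsto V/|V|^{1/p}$ is smooth and scale invariant. The limit law of the shape estimate therefore depends on neither $\sigma_n$ nor $\zeta_2$. ∎

### D. LOCAL SOLUTIONS

In practice, $S$-estimates are computed by solving (3), which can have several solutions. Kent and Tyler [9] studied the related question for constrained $M$-functionals, under conditions on the distribution. For strictly subharmonic losses, nothing beyond (B0) is needed.

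*Theorem 5 (Single solution):* Assume (B0), and let $\rho$ be strictly subharmonic. Almost surely, for all large $n$, equations (3) have exactly one solution, namely the $S$-estimate.

*Proof:* Take any solutions $(\xi_n,V_n)$ along a subsequence. By Lemma 3, along a further subsequence, $V_n^{-1/2}\to A$ and $V_n^{-1/2}\xi_n\to z$. By (8), $y=Ax-z$ satisfies the population version of (3). Note that $w>0$ on $(0,\infty)$, and that $y$ is not almost surely zero because $b>0$.

*The matrix $A$ is nonsingular.* Suppose that $v^{\mathsf H}A=0$ for a unit vector $v$. Then $v^{\mathsf H}y$ is constant, and the first equation makes this constant zero. The second equation then gives $\mathrm E[\psi(\|y\|^2)]=0$, which is impossible. Put $V=A^{-2}$ and $\xi=A^{-1}z$.

*The center $\xi$ is zero.* The first equation gives
$$\mathrm E\big[w(\|A(x-\xi)\|^2)\,\langle\xi,x-\xi\rangle\big]=0.$$
Suppose that $\xi\ne0$. We show that the conditional expectation given $d=t$ is negative for every $t$. For $t\le\|\xi\|^2$, this follows from the Cauchy–Schwarz inequality.

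For $t>\|\xi\|^2$, we use Newton's pairing of opposite directions. Write the points of the sphere $\|x\|^2=t$ as $\xi+r(v)v$, where $\|v\|=1$ and
$$r(v)=R(v)-\langle\xi,v\rangle,\qquad R(v)=\big(t-\|\xi\|^2+\langle\xi,v\rangle^2\big)^{1/2}.$$
The surface element is $\sqrt t\,r^{m-1}R^{-1}\mathrm dv$. The conditional expectation is thus a positive multiple of
$$\int W\big(r(v)^2\|Av\|^2\big)\,\frac{\langle\xi,v\rangle}{\|Av\|^mR(v)}\,\mathrm dv.$$
The denominator is even in $v$, and $r(v)<r(-v)$ when $\langle\xi,v\rangle>0$. Since $W$ is strictly increasing, the integral is negative. Hence $\xi=0$.

*The matrix $V$ is the identity.* The direction $v=Au/\|Au\|$ has density proportional to $\chi^{-\nu}$ on the sphere, where $\chi=v^{\mathsf H}Vv$ [16]. Also $\|Au\|^2=1/\chi$. Multiplying the second equation by $V$ and taking the trace gives
$$\mathrm E\big[d^{1-\nu}\,W(d/\chi)\,\chi^{-1}\,(\chi-\mathrm E\chi)\big]=0,$$
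where $v$ is now uniform and independent of $d$. For each $d$, the factor $W(d/\chi)/\chi$ is strictly decreasing in $\chi$. Its covariance with $\chi$ is therefore negative unless $\chi$ is constant. So $V=\sigma I$, and the third equation gives $\sigma=1$.

Every sequence of solutions thus converges to $\theta_0$. By (10) and the invertibility of $D$, two distinct solutions cannot exist for infinitely many $n$. Theorem 2 supplies one solution. ∎

## VI. NECESSITY OF THE ASSUMPTIONS

Say that $\rho$ *fails at $F$* if some $(\xi,V)$ with $|V|=|\Sigma|$ has expected loss below $b=\mathrm E[\rho(d)]$.

In that case, under (B0), $(\xi,\sigma V)$ is eventually feasible for some $\sigma<1$. Hence $\limsup|\widehat\Sigma_n|<|\Sigma|$ almost surely, and the estimator is inconsistent. If $\lambda_2>0$, rescaling cannot repair it, because $(\mu,\sigma\Sigma)$ violates the limiting constraint for every $\sigma<1$.

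*Theorem 6 (Necessity):* Let $\rho$ be regular.

(a) The loss fails at no $F$ on $(0,\infty)$ if and only if it is subharmonic.

(b) Let $p\ge2$ and $0<b<1$. Suppose that $\rho$ has a finite rejection point and that $w'$ is continuous. Then $\rho$ fails at some $F$ with a smooth positive density, $\mathrm E[\rho(d)]=b$, and $\omega_2,\lambda_1>0$.

(c) Let $p\ge2$, $\nu>1$, and $0<b\le1/2$. In (C3), the factor $32/((\nu-1)(\nu+5))$ cannot be replaced by any number below $12(\nu+1)/(\nu+3)^3$. In (C2), the factor $1/(\nu-1)$ cannot be replaced by $o(1/\nu)$, even for a fixed Rocke loss.

*Proof:* Formula (9) holds whenever $F(N)=0$. For traceless Hermitian $\Delta$, it implies

$$
\begin{aligned}
\mathrm E[\rho(\|x-h\|^2)]&=b+\omega_2\|h\|^2+o(\|h\|^2),\\
\mathrm E[\rho(x^{\mathsf H}e^{-\epsilon\Delta}x)]&=b+\frac{\lambda_1\mathrm{Tr}(\Delta^2)}{4p(\nu+1)}\,\epsilon^2+o(\epsilon^2).
\end{aligned}
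$$

So $\rho$ fails if $\omega_2<0$, or if $p\ge2$ and $\lambda_1<0$.

(a) Sufficiency follows from (7) and Lemma 1(a). If $\rho$ is not subharmonic, then $W'(t)<0$ for some $t\notin N$. The point mass at $t$ has $\omega_2<0$.

(b) Let $c$ be the smallest rejection point, and fix $V\neq I$ with $|V|=1$. Then $u^{\mathsf H}V^{-1}u<1$ with positive probability. Consider the radial law with mass $1-b$ at zero and mass $b$ at $c$. Its expected loss at $(0,V)$ is
$$b\,\mathrm E[\rho(c\,u^{\mathsf H}V^{-1}u)]<b.$$

We have $W\ge0$, $W(0)=0$, and $W\not\equiv0$. Hence there are arbitrarily small $t_0>0$ with $W'(t_0)\ge0$, and there is a $t_1$ with $W'(t_1)>0$. Also $W'(c)=0$.

Move the atom at zero to $t_0$, add a small atom at $t_1$, and adjust the other two weights so that $\mathrm E[\rho(d)]=b$. The resulting law has $\omega_2,\lambda_1>0$. The loss still fails if the changes are small.

Finally, replace each atom by a narrow lognormal law and adjust the weights again. All the integrands involved are bounded and continuous, so the strict inequalities persist.

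(c) Suppose that $t_1\notin N$ satisfies $\rho(t_1)>b$ and $\nu\psi(t_1)+t_1\psi'(t_1)<0$. Put mass $\pi$ at $t_1$ and the rest at $t_0$, with $\pi$ chosen so that $\mathrm E[\rho(d)]=b$. As $t_0\downarrow0$, we have $\pi\to b/\rho(t_1)$ and $\lambda_2/\pi\to\psi(t_1)$. Eventually $\lambda_1<0$, so the loss fails.

For the bisquare, every $t_1\in((\nu+1)/(\nu+3),1)$ qualifies, and $\pi$ is the probability appearing in (C3). At the left endpoint, $\psi$ equals $12(\nu+1)/(\nu+3)^3$.

For the Rocke loss, $\psi(c)=0$ and $\psi'(c-)<0$ at $c=1+\eta$. Thus $t_1=c(1-1/(2\nu))$ qualifies for large $\nu$, and $\psi(t_1)\sim c|\psi'(c-)|/(2\nu)$. ∎

*Remark 2:* Part (a) ranges over all $F$, and hence over all constraint levels $b$. It does not assert that subharmonicity is necessary for one fixed $b$. Conditions (C2) and (C3) are sharp in order, but they are not necessary for an individual $F$.

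## VII. CONCLUSION

The monotone generator in the limit theory of $S$-estimators can be exchanged for a condition on the loss. In real dimension at least three, or complex dimension at least two, losses such as (4) give asymptotic normality at every elliptical distribution without a central atom. They also permit the maximal breakdown point, and their estimating equations eventually have a single solution. For $p\ge2$, no smooth loss with a finite rejection point is consistent at all these distributions. For such losses, a lower bound of order $1/p$ on $\mathrm E[dw(d)]$ is sufficient, and order $1/p^2$ is sufficient for the bisquare.

## APPENDIX

### A. PROOF OF LEMMA 1(c)

Drop the subscript $t$. Jensen's inequality gives $\mathrm E[s]\ge(1+e)^{-k/2}\ge1-ke/2$, which proves the upper bound.

For the lower bound, we first estimate $\mathrm{Var}(q)$. Let $a_i$ be the eigenvalues of $A^2$, and let $\delta=\mathrm{Tr}(A^2)/m-1\le e$. Since $\prod a_i=1$,
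$$\sum_i(a_i-1-\log a_i)=m\delta.$$
The quantity $a-1-\log a$ is at least $a/2-1$, and at least $(a-1)^2/(2\max(1,a))$. With $\bar a=2(1+m\delta)$, it follows that $a_i\le\bar a$ and $\sum(a_i-1)^2\le2\bar am\delta$.

The linear and quadratic parts of $q$ are uncorrelated, so
$$\mathrm{Var}(q)\le\frac{2\sum(a_i-1)^2}{m^2}+\frac{4\bar a\|z\|^2}{mt}\le\frac{4\bar ae}m\le\frac{8e}m+8e^2.$$
Hence $\mathrm E[(q-1)^2]\le4e/k+9e^2$.

Since $\gamma\le1$, we have $q-1=s^{-\gamma}-1\le\gamma(1/s-1)$. Therefore
$$q-1\le\gamma\big[(1-s)+2(1-s)^2\big]+(q-1)\mathbf 1\{s<1/2\}.$$
Part (b) gives $\Pr(s<1/2)\le8H$. Take expectations, apply the Cauchy–Schwarz inequality, and put $X=ke$. This yields
$$X\le10H+\sqrt{8H(4X+9X^2)}.$$
Either $H\ge X/20$, or the square root is at least $X/2$ and $H\ge X/(32(4+9X))$. In both cases $H\ge\min(1,X)/416$. ∎

### B. PROOF OF LEMMA 2

Fix $t$, and let $f(s)=\rho(ts^{-\gamma})$. This function is non-increasing, its derivative is locally Lipschitz, and

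$$f'(1)=-\gamma\psi(t),\qquad f''(s)=\frac\gamma{s^2}\big[\psi(\tau)+\gamma\tau\psi'(\tau)\big],\quad\tau=ts^{-\gamma}\notin N. \tag{12}$$

#### 1) CONDITION (C2)

Since $\psi(c)=0$, we have $\lambda_2\le\sup\psi\le M$. Thus $k>4000$ and $4^\gamma<1.001$. Put $M_t=M\min(t/c,1)$.

For $s\ge1/4$, (12) gives $f''(s)\ge-4^\gamma\gamma^2M_t/s^2$. On the same range, $s-1-\log s\le1.14(1-s)^2$. Taylor's formula therefore gives
$$f(s)-f(1)\ge\gamma\psi(t)(1-s)-1.2\gamma^2M_t(1-s)^2.$$
For $s<1/4$, use $f(s)\ge f(1/4)$ and $(1-s)-(1-s)^2/4\le3/4$. It follows that (5) holds for all $s$ with
$$\beta(t)=\frac{\psi(t)}2+\frac{4.8M_t}k.$$

Take $h=G$ when $G(t)$ is $1$ or $1/t$, and take $h(t)=\min(1,ke_t)$ when $G=H$. In each case $h$ is positive and non-increasing, $th(t)$ is nondecreasing, and $h/416\le G\le h$.

Since $\psi$ vanishes beyond $c$, we obtain $\psi G\ge\psi\,h(c)/416$. We also have $M_tG(t)\le Mh(c)$. Hence
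$$\mathrm E[g(d)G(d)]\ge h(c)\Big(\frac{\lambda_2}{832}-\frac{4.8M}k\Big)>0.$$

#### 2) CONDITION (C3)

Put
$$t_*=\frac k{k+6},\qquad\bar\beta=\frac{32}{k(k+6)},\qquad\beta(t)=\bar\beta\,\mathbf 1\{t>t_*\}.$$

For $t<1$, let $a=1-t$ and $\ell=3\gamma t/a$, so that $a^3\ell=\gamma\psi(t)$. Two applications of $e^v\ge1+v$ give
$$1-ts^{-\gamma}\le a+\gamma t\log s\le as^{\ell/3}.$$
Consequently,

$$f(s)-f(1)\ge a^3(1-s^\ell). \tag{13}$$

We verify (5) in four cases.

*Case $t\le t_*$.* Here $\ell\le1$, so $1-s^\ell\ge\ell(1-s)$. Thus (5) holds with $\beta=0$.

*Case $t>t_*$ and $s\ge1$.* For $\tau<1$ and $v=1-\tau$,
$$-\psi(\tau)-\gamma\tau\psi'(\tau)=3\tau v\,[2\gamma-(1+3\gamma)v]\le\frac{3\gamma^2}{1+3\gamma}=\frac{12}{k(k+6)}.$$
By (12), $f''\ge-\gamma\bar\beta$ on $[1,\infty)$, which gives (5).

*Case $t\ge1$ and $s<1$.* Here $f(s)=f(1)$ and $\psi(t)=0$, so (5) is immediate.

*Case $t_*<t<1$ and $s<1$.* Here $\ell>1$, and
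$$s^\ell\le1-\ell(1-s)+\max(1,\ell/2)(\ell-1)(1-s)^2.$$
For $\ell\le2$, this is the weighted mean inequality $s^\ell\le(2-\ell)s+(\ell-1)s^2$. For $\ell>2$, it is Taylor's formula. By (13), it remains to observe that

$$
\begin{aligned}
ka^3(\ell-1)&=a^2\,[6-(k+6)a]\le\frac{32}{(k+6)^2}\le\bar\beta,\\
\frac\ell2\,ka^3(\ell-1)&=\frac{3t}k\,a\,[6-(k+6)a]\le\frac{27}{k(k+6)}\le\bar\beta.
\end{aligned}
$$

This proves (5).

Finally, $g\ge0$ on $(0,t_*]$. If $k\ge3$, then $t_*\ge1/3$, so $g$ is non-increasing beyond $t_*$. If $k<3$, then $\bar\beta>1>\psi$, so $g<0$ beyond $t_*$. In either case, there is a $t_0\in[t_*,1]$ with $g\ge0$ to its left and $g\le0$ to its right.

Each of the three functions $G$ is positive and non-increasing. Therefore
$$\mathrm E[g(d)G(d)]\ge G(t_0)\,\mathrm E[g(d)]=G(t_0)\big(\lambda_2-\bar\beta\Pr(d>t_*)\big)>0.\qquad∎$$
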